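# Round-off without shadowing: sharp error bounds for variational flows with typical weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical orbits of a deep variational flow leave the exact orbits at an exponential rate, yet the statistics computed from them are usually accurate. The existing explanation assumes shadowing, together with a condition on the distribution of the shadowing orbits. We show that for typical weights neither is needed. Perturb the linear weights of an arbitrary flow once, by Gaussian noise of size $\sigma$, and freeze them. Evaluate each of its $N$ layers with error $\delta$. We bound the root mean square difference between numerical and exact expectations using only the Gram matrix of the features along two independent orbits. No Lyapunov exponent or mixing rate enters. For every additive coupling flow on a torus of dimension at least six, including leapfrog flows, the error is $O(\sqrt N\,\delta/\sigma)$, and every such flow attains this order. Thus $O(\log N)$ bits suffice where pointwise accuracy can require order $N$. The upper bound extends to MixFlows with a pseudotime variable. For untied layers with normalized features, the worst-case error scales as $\delta^{\min(1,D/2)}$, where $D$ is the correlation dimension of the features. The bound can be estimated from numerical orbits alone.

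## 1 Introduction

A variational flow approximates a target distribution by sending a simple reference distribution through a long composition of invertible maps. Draws, density values and estimates of the evidence lower bound (ELBO) are all read off from orbits of these maps.

Expressive flows are often chaotic, so a rounding error of size $\delta$ can become macroscopic after $O(\log(1/\delta))$ layers. Xu and Campbell [1] observed that the statistical output can nevertheless stay accurate for hundreds of layers or more. They explained this through shadowing: a numerical orbit may stay near an exact orbit that has a different initial point.

Their finite-length sampling bound contains the total variation distance between the law of that initial point and the reference distribution. Their ELBO bounds assume that the two laws coincide. They do not estimate this distance, and they leave open how the shadowing window grows with depth. So the basic question remains: when does a flow computed in finite precision have the statistics of the exact flow?

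We answer this question for typical weights, in the sense of smoothed analysis. The weights are perturbed once. We then compare the numerical and exact versions of the *same* perturbed deterministic flow.

- Theorem 4.2 bounds the error of every bounded statistic of the orbit. It allows arbitrary measurable layers, any sharing of weights between layers, and biased errors. Its constant is universal.
- Theorems 4.4 and 4.6 give the rate $\sqrt N\delta/\sigma$ for coupling flows and coupling MixFlows, with no hypothesis on their dynamics.
- Theorem 6.1 gives matching lower bounds for each individual flow with untied layers. It locates the threshold for an error linear in $\delta$ at correlation dimension two.

The mechanism is as follows. The errors along one orbit can be reproduced by a small change of the weights. This alone gives accuracy only after averaging the output over the weights. For fixed weights, one must reproduce the errors along one orbit while leaving a second orbit in place. A Gram matrix measures the cost of doing so. The mean square error is a mixed second difference of two-orbit laws, which is why it has order $\delta^2$.

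**Related work.** Layer-wise analysis [2] gives bounds exponential in depth. Finite-time shadowing of non-hyperbolic maps was verified numerically in [3] and proved for certain skew products in [4]. It can break down when the number of unstable directions varies [5]. Shadowing and approximation in distribution are related in [6], but shadowing orbits can have the wrong statistics [7]. The behaviour of discretized maps beyond logarithmic times is discussed in [8–10].

Stability is well understood for Markov chains with fresh noise [11, 12]. With the noise frozen, the stability theorems we know of assume a form of expansion or hyperbolicity, as in [13].

Several of our ingredients are classical. Smoothed analysis is due to Spielman and Teng [14]. Two-point motions are a standard route to almost-sure properties of random flows [15]. We use sequential Gaussian conditioning as in [16], and our inverse-distance moments resemble Kaufman's energy method [17]. The exponent $D/2$ appears in the scaling of round-off periods found in [18].

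## 2 Background: variational flows

Let $\pi$ be the target, $p$ an unnormalized density for it, and $q_0$ the reference distribution. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb T=\mathbb R/\mathbb Z$. The letter $C$ denotes universal constants.

**Normalizing flows.** Given bijections $F_1,\dots,F_N$, the variational distribution $q$ is the law of $F_N\circ\dots\circ F_1(X)$ for $X\sim q_0$. Our main example is the *additive coupling flow* [19] on $\mathbb T^d\times\mathbb T^d$,
$$F_n(y',y)=\big(y,\ \pm y'+m_n(y)\big),\tag{1}$$
where $m_n:\mathbb T^d\to\mathbb T^d$ is measurable. The minus sign with $m_n(y)=2y-h^2\nabla U(y)$ gives the leapfrog integrator with step $h$ for a potential $U$, written in terms of consecutive positions.

These maps preserve volume. Writing $x_n$ and $x_{-n}$ for the forward and backward orbits of $x$, the density is $q(x)=q_0(x_{-N})$ and the ELBO estimate is $\log p(x_N)-\log q_0(x)$.

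**MixFlows.** A MixFlow [20] averages the pushforwards of $q_0$ under the iterates of one map. If the map preserves volume, the density and ELBO estimate are
$$q(x)=\frac1{N+1}\sum_{n=0}^Nq_0(x_{-n}),\qquad \frac1{N+1}\sum_{n=0}^N\log\frac{p(x_n)}{\frac1{N+1}\sum_{l=0}^Nq_0(x_{n-l})}.\tag{2}$$
The Hamiltonian MixFlow of [20] includes a *pseudotime* $u\in\mathbb T$, advanced by an irrational $\xi$ at each step.

## 3 Instability and the limits of shadowing

A numerical orbit is *$\epsilon$-shadowed* if some exact orbit stays within $\epsilon$ of it at every layer. The following example shows what a general explanation of statistical accuracy has to overcome.

**Example 3.1.** Let $A$ be block diagonal with five blocks $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its eigenvalues are $\lambda^{\pm1}$, where $\lambda=(3+\sqrt5)/2$. Let $\Pi$ be the orthogonal projection onto the five-dimensional eigenspace of $\lambda^{-1}$, and let $e$ be a unit vector in that space.

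On $\mathbb R^4\times\mathbb T^{10}$, take $N=2k$ layers
$$F_n(a,y)=(a,\ A^{\pm1}y+W_na),$$
with exponent $+1$ for $n\le k$ and $-1$ afterwards. Let $a\sim\mathcal N(0,I_4)$. The numerical flow adds $\delta e$ to $y$ at layer $k$ and makes no other error.

*(i) Special weights fail.* If all $W_n=0$, the exact flow is the identity. The numerical flow translates $y$ by $\lambda^k\delta e$.

*(ii) Random biases do not help.* Replace $W_na$ by independent vectors $b_n\sim\mathcal N(0,\sigma^2I)$. Averaged over the biases, the two output laws are within $\delta/\sigma$ in total variation. For each fixed value of the biases, they still differ by the translation $\lambda^k\delta e$.

*(iii) Typical weights do not restore shadowing.* Let the $W_n$ have independent $\mathcal N(0,\sigma^2)$ entries. Suppose that all $\|W_n\|\le1$, that $\delta,\epsilon\le1/6$, and that a numerical orbit is $\epsilon$-shadowed. The differences $(\Delta a,\Delta y_n)$ between the two orbits are then small enough to satisfy the linear recursion without reduction modulo one. Hence
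$$\Pi(\Delta y_N-\Delta y_0)=\lambda^k(B\,\Delta a-\delta e),\qquad B=\sum_n\lambda^{-|n-k|}\,\Pi W_n .$$
The range of $B$ is a uniformly random hyperplane in the range of $\Pi$. If $\nu$ is its unit normal, then $\epsilon\ge\frac12\lambda^k\delta|\langle\nu,e\rangle|$.

In case (iii) the shadowing window is exponentially large at every initial point. We will see that the statistical error is nevertheless $O(\sqrt N\delta/\sigma)$.

## 4 Global error analysis via two orbits

### 4.1 The feature Gram matrix

We consider recursions that are linear in a weight matrix $W\in\mathbb R^{d\times P}$:
$$X_n=G_n(X_{0:n-1})+W\phi_n(X_{0:n-1})\in\mathbb R^d,\qquad n=1,\dots,N.\tag{3}$$
The initial state $X_0\sim q_0$ may lie in any measurable space. The maps $G_n$ and the *features* $\phi_n\in\mathbb R^P$ are arbitrary measurable functions of the past. Trained weights are absorbed into $G_n$. The perturbation $W$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $X_0$.

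An *implementation with tolerance $\delta$* starts from $\hat X_0=X_0$ and satisfies
$$\hat X_n=\hat G_n(\hat X_{0:n-1})+W\hat\phi_n(\hat X_{0:n-1}),\qquad \sup\|\hat G_n-G_n\|\le\delta,\quad\sup\|\hat\phi_n-\phi_n\|\le\delta.\tag{4}$$
The functions $\hat G_n,\hat\phi_n$ are measurable and do not depend on $W$. They may be discontinuous and biased.

The rounding of a stored state is part of the layers that read it. For $L$-Lipschitz layers, $\delta$ is therefore of order $L+1$ times the working accuracy. Random bits for stochastic rounding can be included in $X_0$. The model treats the final multiply-accumulate as exact before rounding, as in integer arithmetic with a wide accumulator. Proposition 4.5 removes this restriction for untied layers.

We measure the error by
$$\mathcal E^2=\sup_{|\Phi|\le1}\ \mathbb E\Big(\mathbb E[\Phi(\hat X_{0:N})\mid W]-\mathbb E[\Phi(X_{0:N})\mid W]\Big)^2,$$
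where $\Phi$ is measurable and does not depend on $W$. For each $\Phi$, the error is at most $\mathcal E/\sqrt\beta$ outside a set of weights of probability $\beta$.

**Definition 4.1.** Run two exact orbits with the same $W$ and independent initial states. Let $K$ be the Gram matrix of the $2N$ feature vectors they use. Let $w\le\|W\|$ be the norm of $W$ restricted to the span of those vectors. Set
$$\kappa^2=\sup_{\|v_i\|\le1}\ \sum_{i,j}(K^{-1})_{ij}\langle v_i,v_j\rangle,\qquad \Gamma=\mathbb E\min\Big\{1,\ \frac{\delta^2\kappa^2(1+w)^2}{\sigma^2}\Big\}.$$
The $v_i$ range over vectors of any dimension, and $\kappa=\infty$ if $K$ is singular. Define $\hat K,\hat w,\hat\kappa,\hat\Gamma$ in the same way from two numerical orbits and the features $\hat\phi_n$.

Two useful upper bounds are
$$\kappa^2\le\sum_{i,j}|(K^{-1})_{ij}|,\qquad\kappa^2\le2N/\lambda_{\min}(K).\tag{5}$$

**Theorem 4.2.** *If $\sigma^2d\le1$, then every recursion (3) and implementation (4) satisfy*
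$$\mathcal E^2\le C\,\Gamma,\qquad C^{-1}\Gamma\le\hat\Gamma\le C\,\Gamma .$$
*In particular, $\mathcal E\le C\delta\,(\sigma^{-1}+\sqrt N)\,\|\kappa\|_{L^{5/2}}$.*

The Jacobians of the flow do not appear, and they need not exist. All proofs are in Appendix A.

### 4.2 Error analysis of normalizing flows

Call the layers *untied* if different $\phi_n$ occupy disjoint blocks of coordinates. Each layer then has its own weights $W_n$. The matrix $K$ splits into $2\times2$ blocks, and $\kappa^2=\sum_n\kappa_{(n)}^2$, where $\kappa_{(n)}$ is computed from block $n$.

**Corollary 4.3.** *If the layers are untied, $\sigma^2(d+N)\le1$, and $\|\kappa_{(n)}\|_{L^{5/2}}\le\bar\kappa$ for all $n$, then $\mathcal E\le C\bar\kappa\sqrt N\,\delta/\sigma$.*

This covers Example 3.1(iii). There the diagonal entries of each inverse block are reciprocals of $\chi^2_3$ variables, so $\bar\kappa$ is a constant.

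It also applies to any flow on $\mathbb R^d$ whose layers are each followed by a random affine map close to the identity. In that case $\phi_n=(V_n,1)$ with $V_n=G_n(X_{n-1})$. Using $\lambda_{\min}\ge\det/\operatorname{tr}$, and primes for the second orbit,
$$\kappa_{(n)}\le2\,\frac{1+\|V_n\|+\|V_n'\|}{\|V_n-V_n'\|}.$$
So the only requirement is that two independent samples are rarely close relative to their size.

For coupling flows this holds automatically. Define the unit vector
$$\varphi(y)=2^{-1/2}\big(1,\ d^{-1/2}\cos2\pi y_1,\ d^{-1/2}\sin2\pi y_1,\ \dots,\ d^{-1/2}\sin2\pi y_d\big)\in\mathbb R^{2d+1}.$$
Replace $m_n$ in (1) by $m_n+W_n\varphi$. The result is again a coupling flow. It has the form (3), with $X_n$ a lift to $\mathbb R^d$ of the half of the state updated at layer $n$.

**Theorem 4.4.** *Let $d\ge3$ and $\sigma^2(d+N)\le1$, and let $q_0$ have density at most $Q$. For all measurable $m_1,\dots,m_N$ and every implementation,*
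$$\mathcal E\le C\,Q^{1/d}\,\frac{\sqrt N\,\delta}{\sigma}.$$

For uniformly Lipschitz layers and $\sigma$ an inverse power of $N$, this means that $O(\log N)$ bits suffice. Write $\eta$ for the right-hand side. The three downstream tasks follow directly.

**Sampling.** Let $k(x,x')=\int\cos\langle\omega,x-x'\rangle\,\Lambda(d\omega)$, where $\Lambda$ is a probability measure on frequencies. Apply the theorem to sines and cosines and integrate. The maximum mean discrepancy between the numerical and exact output laws, given $W$, satisfies $\mathbb E\,\mathrm{MMD}_k^2\le2\eta^2$.

**Density evaluation.** The inverse flow is a coupling flow of the same kind. Start it from the uniform distribution and let $\hat q(x)=q_0(\hat x_{-N})$. Then
$$\Big\|\int|\hat q-\pi|-\int|q-\pi|\Big\|_{L^2(W)}\le\eta\,\max(\sup q_0,\sup\pi).\tag{6}$$
The numerical density thus approximates the target as well as the exact density does. If $q$ is close to $\pi$ in $L^1$, then $\hat q$ is close to $q$. Otherwise no pointwise agreement is implied. This is consistent with [1], where pointwise density errors are small for MixFlows and large for Hamiltonian normalizing flows.

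**ELBO estimation.** Taking $\Phi$ to be a rescaling of $\log p(x_N)$, the numerical bias of the ELBO has root mean square at most $\eta\operatorname{osc}(\log p)$. Here $\operatorname{osc}=\sup-\inf$.

In ordinary floating-point arithmetic, the error in multiplying by $W_n$ depends on $W_n$ itself. This error enters through the inputs of later layers, so it is covered by the next result. Let $\Gamma_n=\mathbb E\min\{1,\delta^2\kappa_{(n)}^2/\sigma^2\}$, and define $\hat\Gamma_n$ likewise from numerical orbits.

**Proposition 4.5.** *Let the layers be untied and $\sigma^2d\le1$. Allow $\hat G_n$ and $\hat\phi_n$ to depend arbitrarily on $W_1,\dots,W_{n-1}$. Then*
$$\mathcal E\le C\sum_n\hat\Gamma_n^{1/2}\qquad\text{and}\qquad\mathcal E^2\le C\sum_n\Gamma_n^{1/2}.$$

For the flows of Theorem 4.4, $\Gamma_n^{1/2}\le CQ^{1/d}\delta/\sigma$ by (11) below. Hence $O(\log N)$ bits still suffice.

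### 4.3 Error analysis of MixFlows

Theorem 4.2 applies unchanged when one map is iterated, but $K$ is no longer block diagonal. A pseudotime restores the block bound.

Let $r$ be the least distance from $l\xi$ to $\mathbb Z$ over $0<l<2N$, and let $J=\lceil2/r\rceil$. For badly approximable $\xi$, we have $J=O(N)$. Let $\psi(u)\in\mathbb R^{2J-1}$ be the trigonometric feature map of the Fejér kernel:
$$\langle\psi(u),\psi(u')\rangle=\Big(\frac{\sin\pi J(u-u')}{J\sin\pi(u-u')}\Big)^2 .$$
Consider the single volume-preserving map of $\mathbb T^{2d+1}$ given by
$$F(y',y,u)=\big(y,\ \pm y'+m(y,u)+W(\varphi(y)\otimes\psi(u)),\ u+\xi\big).$$
Its $N$ forward steps and $N$ backward steps from one initial state together form a recursion (3) of length $2N$.

**Theorem 4.6.** *Let $d\ge3$ and $\sigma^2(d+N)\le1$. Suppose that under $q_0$ the conditional density of $(y',y)$ given $u$ is at most $Q$. For every measurable $m$ and every implementation, statistics of the two-sided orbit satisfy*
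$$\mathcal E\le C\,Q^{1/d}\sqrt N\,\delta/\sigma .$$

With $\eta$ denoting this bound, the sampling estimate and (6) hold for the MixFlow. By (2), the ELBO bias has root mean square at most $\eta\,(\operatorname{osc}\log p+\operatorname{osc}\log q_0)$. Ergodicity is not required.

## 5 Computation of the bound

Since $\hat\Gamma$ is comparable to $\Gamma$, Theorem 4.2 can be checked without computing an exact orbit.

1. Draw $W$ and run two numerical orbits from independent initial states.
2. Form $\hat K$, bound $\hat\kappa$ by (5), and bound $\hat w$ by $\|W\|$.
3. Record the resulting bound on $\min\{1,\delta^2\hat\kappa^2(1+\hat w)^2/\sigma^2\}$.
4. Average over $R$ independent repetitions to obtain $\bar\Gamma$.

By the multiplicative Chernoff bound, with probability at least $1-\beta$,
$$\mathcal E^2\le C\Big(\bar\Gamma+\frac{\log(1/\beta)}R\Big).$$
The second term has the order of the Monte Carlo variance of $R$ draws. For untied layers, step 2 needs only three inner products per layer and the norm of $W$. For shared weights it needs the factorization of a $2N\times2N$ matrix. No derivatives of the flow are used. We have not optimized the constant $C$.

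## 6 Lower bounds

Consider untied layers whose features are unit vectors with nonnegative inner products, as in Theorem 4.4. Let $\Delta_n=\|\phi_n-\phi_n'\|$ be the distance between the features of two independent exact orbits. A block with off-diagonal entry $c\ge0$ gives
$$\kappa_{(n)}^2=\frac2{1-c}=\frac4{\Delta_n^2}.\tag{7}$$
Let $\mathcal E^*(\delta)$ be the supremum of $\mathcal E$ over implementations with tolerance $\delta$. Define the correlation dimension of the features by
$$D=\min_n\ \liminf_{r\to0}\frac{\log\mathbb P(\Delta_n\le r)}{\log r}.$$

**Theorem 6.1.** *For every such flow, every $n$, and every $r\ge\delta/\sigma$,*
$$\mathcal E^*(\delta)\ge\frac12\min\Big\{1,\frac{\sqrt N\delta}\sigma\Big\},\qquad\mathcal E^*(\delta)\ge\frac{\delta}{2\sigma r}\,\mathbb P(\Delta_n\le r)^{1/2}.$$
*If also $\sigma^2d\le1$, then*
$$\liminf_{\delta\to0}\frac{\log\mathcal E^*(\delta)}{\log\delta}=\min\{1,D/2\}.$$

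For fixed $Q$, every flow in Theorem 4.4 therefore has $\mathcal E^*(\delta)\asymp\min\{1,\sqrt N\delta/\sigma\}$, whether it is integrable or strongly chaotic. In general, the exponent of $\delta$ deteriorates exactly when the features have correlation dimension below two.

## 7 Conclusion

For typical weights, the statistical error of a flow is governed by how well its features distinguish two independent orbits. Exponential instability and the failure of shadowing do not affect the bound. The errors in (4) need not come from rounding. They may come from an ODE solver or from a change in other parameters. In the latter case, Theorem 4.4 shows that bounded training objectives are $O(\sqrt N/\sigma)$-Lipschitz in $L^2(W)$ with respect to uniform changes of the layers.

The results concern the perturbed flow and statistics chosen independently of the perturbation. They make no claim about a prescribed weight value, and Example 3.1 shows that no such claim holds in general. For a single map without a pseudotime, we give a computable bound but no a priori estimate of $\kappa$.

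## A Proofs

### A.1 The general error bound

**Proof of Theorem 4.2.**

*Step 1: interpolation.* List the $M=2N$ steps of two orbits, with the first orbit before the second. A *path* consists of the two initial states and the outputs $z_1,\dots,z_M$. A quantity indexed by $i$ is *predictable* if it depends only on the initial states and $z_1,\dots,z_{i-1}$.

For $\alpha=(s,t)\in[0,1]^2$, let the first orbit use $G_n+s(\hat G_n-G_n)$ and $\phi_n+s(\hat\phi_n-\phi_n)$. Let the second use the same expressions with $t$. Step $i$ then reads
$$z_i=g_i^\alpha+W\psi_i^\alpha .$$
Here $g_i^\alpha$ and $\psi_i^\alpha$ are predictable, and on a fixed path they are affine in $\alpha$.

Let $P_\alpha$ be the law of the path, averaged over $W$. Let $f$ be the product of the values of $\Phi$ on the two orbits. Since the orbits are independent given $W$, the mean square error of $\Phi$ equals
$$P_{11}f-P_{10}f-P_{01}f+P_{00}f.\tag{8}$$

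*Step 2: comparison on a fixed path.* Let $\Psi_i^\alpha$ and $R_i^\alpha$ be the matrices with rows $\psi_l^\alpha$ and $z_l-g_l^\alpha$, for $l\le i$. Write $K_i^\alpha=\Psi_i^\alpha(\Psi_i^\alpha)^T$, and let $L_i^\alpha$ be its lower triangular Cholesky factor. Define
$$\kappa_i^\alpha=\sup_V\|(L_i^\alpha)^{-1}V\|_F,\qquad w_i^\alpha=\|(L_i^\alpha)^{-1}R_i^\alpha\|,\qquad\gamma_i^\alpha=\frac\delta\sigma\,\kappa_i^\alpha(1+w_{i-1}^\alpha).$$
The supremum is over matrices whose rows have norm at most one. Set $w_0^\alpha=\gamma_0^\alpha=0$, and set $\gamma_i^\alpha=\infty$ if $K_i^\alpha$ is singular.

Cholesky factors are nested as $i$ increases. Hence $\gamma_i^\alpha$ is nondecreasing in $i$, and it is predictable.

We claim that for all $\alpha,\alpha'\in[0,1]^2$,
$$\gamma_i^\alpha\le\tfrac12\quad\Longrightarrow\quad\gamma_i^{\alpha'}\le4\gamma_i^\alpha.\tag{9}$$
The rows of $\Psi_i^{\alpha'}-\Psi_i^\alpha$ and of $R_i^{\alpha'}-R_i^\alpha$ have norm at most $\delta$. Since $\sigma\le1$,
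$$\|(L_i^\alpha)^{-1}(\Psi_i^{\alpha'}-\Psi_i^\alpha)\|\le\delta\kappa_i^\alpha\le\tfrac12 .$$
The matrix $(L_i^\alpha)^{-1}\Psi_i^\alpha$ has orthonormal rows, so $K_i^{\alpha'}\succeq\frac14K_i^\alpha$. This gives $\kappa_i^{\alpha'}\le2\kappa_i^\alpha$ and $w_{i-1}^{\alpha'}\le2(w_{i-1}^\alpha+\frac12)$, which proves (9).

*Step 3: the stopped density.* Define
$$\tau=\max\{i\le M:\gamma_i^{00}\le\tfrac12\},\qquad h=\min\{\tfrac14,(\gamma_M^{00})^2\},\qquad H(\alpha)=P_\alpha h .$$
The event $\{i\le\tau\}$ is predictable. Since $h=\frac14$ when $\tau<M$, the variable $h$ is a function of the path stopped at $\tau$. By (9) and Markov's inequality,
$$(\gamma_\tau^\alpha)^2\le16h,\qquad P_\alpha(\tau<M)\le4H(\alpha).$$

Fix $\alpha$. From now on $\Psi,R,K,L$ denote the matrices at parameter $\alpha$ and index $\tau$. Put
$$O=L^{-1}\Psi,\qquad\varepsilon=L^{-1}R/\sigma .$$
The rows $o_i$ of $O$ are predictable and orthonormal. Under $P_\alpha$, the rows of $\varepsilon$ are $\varepsilon_i=Wo_i/\sigma$.

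The first $i-1$ steps reveal only $Wo_1,\dots,Wo_{i-1}$. Given these, the restriction of $W$ to the orthogonal complement of $o_1,\dots,o_{i-1}$ is still an isotropic Gaussian. Thus $\varepsilon_i\sim\mathcal N(0,I_d)$ given the past, on $\{i\le\tau\}$.

Since $z_i=g_i^\alpha+\sigma\sum_{l\le i}L_{il}\varepsilon_l$, multiplying conditional densities shows that the stopped path has density $\ell_\alpha$, where
$$\log\ell_\alpha=-\frac1{2\sigma^2}\operatorname{tr}(R^TK^{-1}R)-\frac d2\log\det K-\frac{d\tau}2\log(2\pi\sigma^2).$$
The reference measure is $q_0\otimes q_0$ times Lebesgue measure on $\mathbb R^{dj}$, on each set $\{\tau=j\}$. It does not depend on $\alpha$. By (9), $\ell_\alpha$ is a smooth function of $\alpha$ on every stopped path.

*Step 4: derivatives.* Define
$$\mu_s=-L^{-1}\partial_sR/\sigma,\qquad D_s=L^{-1}\partial_s\Psi,\qquad B_s=L^{-1}(\partial_sK)L^{-T}=D_sO^T+OD_s^T,$$
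and similarly for $t$. By the definition of $\kappa_\tau^\alpha$,
$$\sigma\|\mu_s\|_F\le\delta\kappa_\tau^\alpha,\qquad\|D_s\|_F\le\delta\kappa_\tau^\alpha,\qquad\|B_s\|_F\le2\delta\kappa_\tau^\alpha .$$
Also $L^{-1}(\partial_s\partial_tK)L^{-T}=D_sD_t^T+D_tD_s^T$. Differentiating on a fixed path, with Frobenius inner products, gives
$$U_s:=\partial_s\log\ell_\alpha=\langle\mu_s,\varepsilon\rangle+\tfrac12\langle\varepsilon,B_s\varepsilon\rangle-\tfrac d2\operatorname{tr}B_s,$$
$$U_{st}:=\partial_s\partial_t\log\ell_\alpha=-\langle\mu_s+B_s\varepsilon,\ \mu_t+B_t\varepsilon\rangle+\langle D_s^T\varepsilon,D_t^T\varepsilon\rangle+\tfrac d2\langle B_s,B_t\rangle-d\langle D_s,D_t\rangle .$$

Write the first derivative as
$$U_s=\sum_{i\le\tau}\Big[\Big\langle\varepsilon_i,\ (\mu_s)_i+\sum_{l<i}(B_s)_{il}\varepsilon_l\Big\rangle+\tfrac12(B_s)_{ii}\big(\|\varepsilon_i\|^2-d\big)\Big].$$
Because $L^{-1}$ is lower triangular, $(\mu_s)_i$ and $(B_s)_{il}$ for $l\le i$ are predictable and do not change when later rows are added. So this is a stopped martingale.

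Let $B_s^<$ be the strictly lower triangular part of $B_s$. The conditional variances sum to
$$\|\mu_s+B_s^<\varepsilon\|_F^2+\tfrac d2\sum_i(B_s)_{ii}^2\le6(\gamma_\tau^\alpha)^2 .$$
Here we used $d\le\sigma^{-2}$. We also used that $B_s^<\varepsilon$ involves only the first $\tau-1$ rows of $\varepsilon$, whose operator norm is $w_{\tau-1}^\alpha/\sigma$. The same argument applies to $U_t$, so
$$P_\alpha U_s^2+P_\alpha U_t^2\le CH(\alpha).\tag{10}$$

On $\{\tau=M\}$, we have $\|\varepsilon\|\le w_{M-1}^\alpha/\sigma+\|\varepsilon_M\|$. Therefore
$$|U_{st}|\le C(\delta\kappa_M^\alpha)^2\big(\sigma^{-2}+\|\varepsilon\|^2\big)\le C(\gamma_M^\alpha)^2\big(1+\sigma^2\|\varepsilon_M\|^2\big).$$
Both $\{\tau=M\}$ and $\gamma_M^\alpha$ are determined before step $M$. The conditional mean of $\sigma^2\|\varepsilon_M\|^2$ is $\sigma^2d\le1$. Hence
$$P_\alpha\big(|U_{st}|\,1_{\tau=M}\big)\le CH(\alpha).$$

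*Step 5: conclusion.* By (10) and Fubini's theorem, $H$ is absolutely continuous along lines parallel to the axes. Moreover
$$|\partial_sH|=|P_\alpha(hU_s)|\le(P_\alpha h^2)^{1/2}(P_\alpha U_s^2)^{1/2}\le CH,$$
and likewise for $t$. Grönwall's inequality gives $H(\alpha)\le CH(\alpha')$ for all $\alpha,\alpha'$.

Split (8) according to whether $\tau<M$. On $\{\tau=M\}$, use
$$\ell_{11}-\ell_{10}-\ell_{01}+\ell_{00}=\int_0^1\!\!\int_0^1\ell_\alpha\,(U_sU_t+U_{st})\,ds\,dt .$$
Then (8) is at most
$$4\sup_\alpha P_\alpha(\tau<M)+\sup_\alpha P_\alpha\big[(|U_sU_t|+|U_{st}|)\,1_{\tau=M}\big]\le CH(00).$$

It remains to compare $H$ with $\Gamma$ and $\hat\Gamma$. Under $P_\alpha$ we have $R_M^\alpha=\Psi_M^\alpha W^T$. So when $K_M^\alpha$ is nonsingular, $w_M^\alpha$ is the norm of $W$ on the span of the features. The conditioning argument of Step 3 holds for as long as the Gram matrix is nonsingular, and
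$$1+w_{M-1}^\alpha\le1+w_M^\alpha\le(1+w_{M-1}^\alpha)(1+\sigma\|\varepsilon_M\|).$$
Integrating over $\varepsilon_M$ shows that $\Gamma$ and $\hat\Gamma$ are comparable to $P_\alpha\min\{1,(\gamma_M^\alpha)^2\}$ for $\alpha=00$ and $\alpha=11$, respectively. By (9), these are comparable to $H(00)$ and $H(11)$. This proves the first two assertions.

Finally, on $\{\kappa<\infty\}$ the variable $w/\sigma$ is the norm of a standard Gaussian $2N\times d$ matrix. (If the Gram matrix becomes singular, complete the rows $\varepsilon_i$ with independent Gaussians.) That norm has mean at most $\sqrt{2N}+\sqrt d$ and is a 1-Lipschitz function of the entries. Its $L^{10}$ norm is therefore at most $C(\sqrt N+\sqrt d)$. Hölder's inequality with $\frac12=\frac25+\frac1{10}$ gives the last assertion. ∎

The same argument, with only one derivative, gives the total variation bound $d_{TV}(P_\alpha,P_{00})\le C\,\Gamma^{1/2}$. We use it below.

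### A.2 Error bounds for normalizing flows

**Proof of Corollary 4.3.** The triangle inequality in $L^{5/4}$ gives $\|\kappa\|_{L^{5/2}}^2\le N\bar\kappa^2$. Apply Theorem 4.2 and use $\sqrt N\le\sigma^{-1}$. ∎

**Proof of Theorem 4.4.** For each $W$ the flow preserves volume. The argument $Y$ of $\varphi$ at layer $n$ therefore has density at most $Q$ on $\mathbb T^d$, given $W$.

Since $\sin\pi x\ge2x$ on $[0,\frac12]$,
$$\|\varphi(y)-\varphi(y')\|^2=\frac2d\sum_{a=1}^d\sin^2\pi(y_a-y_a')\ge\frac8d\operatorname{dist}(y,y')^2 .$$
The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. For conditionally independent copies $Y,Y'$, the distance $\Delta_n=\|\varphi(Y)-\varphi(Y')\|$ thus satisfies
$$\mathbb P(\Delta_n\le r)\le Q\,(3r/2)^d .$$
Integrating this tail gives
$$\mathbb E\big(\tfrac32Q^{1/d}\Delta_n\big)^{-5/2}\le\frac d{d-5/2}\le6 .$$
The features are unit vectors with nonnegative inner products, so (7) yields
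$$\|\kappa_{(n)}\|_{L^{5/2}}\le CQ^{1/d}.\tag{11}$$
Corollary 4.3 completes the proof. ∎

**Proof of Proposition 4.5.** For a single layer, the two features are independent of its weights. Hence $\mathbb E[w^2\mid\text{features}]\le2\sigma^2d\le2$. By concavity of $\min\{1,\cdot\}$, the factor $(1+w)^2$ in $\Gamma$ and $\hat\Gamma$ can be replaced by a constant.

Let $a_n(W)$ be the expectation of $\Phi$ when the first $n$ layers are numerical and the rest are exact. Condition on all weights except $W_n$. Then $a_n-a_{n-1}$ is the error of a one-layer recursion with initial state $\hat X_{0:n-1}$. Its statistic is $\Phi$ evaluated on the exact continuation. Theorem 4.2 gives $\|a_n-a_{n-1}\|_{L^2}\le C\hat\Gamma_n^{1/2}$. Summing over $n$ proves the first bound.

For the second bound, take $\alpha\in\{0,1\}^2$. Condition on both orbits up to layer $n-1$ and on the earlier weights. Apply the total variation bound of Section A.1 to layer $n$, with these two fixed initial states. The next pair of outputs is then within $C\min\{1,\delta\kappa_{(n)}/\sigma\}$ of the exact transition, which depends only on the path.

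Coupling the transitions until their first disagreement gives
$$d_{TV}(P_\alpha,P_{00})\le C\sum_nP_{00}\min\{1,\delta\kappa_{(n)}/\sigma\}\le C\sum_n\Gamma_n^{1/2}.$$
Substituting into (8) finishes the proof. ∎

### A.3 Error bounds for MixFlows

**Proof of Theorem 4.6.** By Minkowski's inequality it suffices to fix the initial pseudotime $u_0$, so that both orbits share it. Put $u_n=u_0+n\xi$. A two-sided orbit satisfies
$$Y_{n+1}=\pm Y_{n-1}+m(Y_n,u_n)+W\big(\varphi(Y_n)\otimes\psi(u_n)\big),\qquad-N\le n<N.$$
Forward steps solve this relation for $Y_{n+1}$, and backward steps solve it for $Y_{n-1}$. A backward step may change the sign of its feature, which leaves $\kappa$ unchanged.

The points $u_n$ are $r$-separated, and the Fejér kernel at distance $x$ is at most $(2Jx)^{-2}$. The Gram matrix $T$ of the vectors $\psi(u_n)$ has unit diagonal. Its off-diagonal row sums are at most
$$2\sum_{l\ge1}(2Jlr)^{-2}\le\frac{\pi^2}{48}<\frac14 .$$
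Thus $T\succeq\frac34I$.

Let $K_\varphi$ be the Gram matrix of the vectors $\varphi(Y_n)$ and $\varphi(Y_n')$, and let $\mathbf 1$ be the $2\times2$ matrix of ones. Writing $\circ$ for the entrywise product, the Schur product theorem gives
$$K=(T\otimes\mathbf 1)\circ K_\varphi\succeq\tfrac34\,(I\otimes\mathbf 1)\circ K_\varphi .$$
The right-hand side is block diagonal. By (7),
$$\kappa^2\le\frac43\sum_n\frac4{\|\varphi(Y_n)-\varphi(Y_n')\|^2}.$$
Given $W$ and $u_0$, each $Y_n$ has density at most $Q$. The proof of (11) gives $\|\kappa\|_{L^{5/2}}\le CQ^{1/d}\sqrt N$, and Theorem 4.2 applies. ∎

### A.4 Lower bounds

**Proof of Theorem 6.1.** In both constructions take $\hat\phi_n=\phi_n$, and let $e_1$ be the first coordinate vector.

First take $\hat G_n=G_n+\delta e_1$ for all $n$. Define
$$S(x_{0:N})=\sum_n\langle e_1,\ x_n-G_n(x_{0:n-1})\rangle .$$
Each $W_n\phi_n$ is $\mathcal N(0,\sigma^2I)$ given the past. Averaged over the weights and the initial state, $S(X)\sim\mathcal N(0,N\sigma^2)$ and $S(\hat X)\sim\mathcal N(N\delta,N\sigma^2)$.

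The statistic $\operatorname{sign}S$ therefore has mean error $\mathbb P(|\zeta|\le\sqrt N\delta/\sigma)$, where $\zeta$ is standard normal. This is at least $\frac12\min\{1,\sqrt N\delta/\sigma\}$. Jensen's inequality gives the first bound.

Next make the error $\delta e_1$ at layer $n$ only. Use the complex statistic
$$\Phi(x_{0:N})=\exp\Big(\frac{\mathrm i}{\sigma r}\big\langle e_1,\ x_n-G_n(x_{0:n-1})\big\rangle\Big).$$
With $\theta=\delta/(\sigma r)\le1$, its error is
$$(e^{\mathrm i\theta}-1)\ \mathbb E\big[e^{\mathrm i\langle e_1,W_n\phi_n\rangle/(\sigma r)}\ \big|\ W\big].$$
Since $W_n$ is independent of $(\phi_n,\phi_n')$, the mean square modulus of this error is
$$(2-2\cos\theta)\ \mathbb E\,e^{-\Delta_n^2/(2r^2)}\ \ge\ \tfrac{11}{12}e^{-1/2}\,\theta^2\,\mathbb P(\Delta_n\le r)\ \ge\ \tfrac12\theta^2\,\mathbb P(\Delta_n\le r).$$
The real or the imaginary part of $\Phi$ carries at least half of this. That proves the second bound.

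The two bounds, with $r=\delta/\sigma$ in the second, show that the lower limit in the theorem is at most $\min\{1,D/2\}$.

For the reverse inequality, the case $D=0$ follows from $\mathcal E^*\le2$. Otherwise fix $0<b<\min\{2,D\}$. By (7), $\kappa$ has finite moments of every order below $D$, while $w\le\|W\|$ has all moments. Theorem 4.2 and Hölder's inequality give
$$\mathcal E^*(\delta)^2\le C(\delta/\sigma)^b\ \mathbb E\big[\kappa^b(1+w)^b\big]=O(\delta^b).$$
Letting $b$ increase to $\min\{2,D\}$ completes the proof. ∎
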